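# Fixed-Horizon Temporal Difference Methods with Shared Weights: Bounded Errors and an Exponential Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-horizon temporal difference (TD) methods avoid the deadly triad by bootstrapping each horizon from the previous one. Their deep version makes the $H$ horizons linear heads on one trained trunk, which existing theory does not cover. We ask which guarantees survive this sharing.

Boundedness survives. With bounded, gradually changing features and an exploring behaviour policy, fixed-horizon Q-learning has bounded average squared error, whatever rule trains the trunk. With suitable step sizes, the average error vanishes if a frozen subset of the features represents the optimal values.

Convergence does not survive. We study the expected updates for finite off-policy prediction problems with nonzero, representable values. Let $\gamma_c$ be the smallest modulus of a *complex* discount at which linear TD on the trunk's features loses stability. If $\gamma>\gamma_c$, then for a generic trunk the minimum-norm solution is unstable for every relative trunk step size from order $1/H$ down to $(\gamma_c/\gamma)^{(1-o(1))H}$. This exponent is exact. For two-layer linear networks with small initial heads the result is global. Width $O(H)$ suffices if $\gamma<\gamma_c$. If $\gamma>\gamma_c$ and a generic spectral condition holds, the weights almost never converge at widths from a multiple of $H$ up to an exponential in $H$. On Baird's counterexample with any nonzero reward, this happens even at discounts where ordinary TD converges with the same network.

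## 1 Bootstrapping with a Shared Representation

Temporal difference learning improves a prediction by moving it toward another prediction. With function approximation and off-policy data, an update can move its own target, and errors can grow without limit. This combination is known as the *deadly triad* (Sutton and Barto 2018).

*Fixed-horizon* TD (FHTD) removes the loop (De Asis et al. 2020). It learns one value function for each horizon $h\le H$ and trains horizon $h$ toward horizon $h-1$. When the horizons have separate weights, they settle one after another. The deep agent of De Asis et al. instead shares its hidden layers among the horizons. It trained stably without a target network, which suggested that acyclic targets might be enough to stabilize deep reinforcement learning.

Sharing creates a new loop, however. Errors travel to longer horizons through the targets, and they return to shorter horizons through the trunk.

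In this paper we analyze that loop. The heads alone keep the average error bounded (Theorem 1). But when errors are amplified along the chain, even an exponentially weak return path destabilizes the solution. We find the exact exponent, which is determined by ordinary TD at complex discounts (Theorem 2). For two-layer linear networks we turn this into a dichotomy between linear and exponential width (Theorem 3). In those networks, freezing as many hidden units as there are inputs restores convergence of the values at every width.

## 2 MDPs and Fixed-horizon TD Methods

An agent in state $S_t$ of a Markov decision process (MDP) picks $A_t$ from a finite set, then observes a reward $R_{t+1}\in[-1,1]$ and a state $S_{t+1}$. For $\gamma\in[0,1]$, the optimal fixed-horizon action-values are $q^0=0$ and
$$q^h(s,a)=\mathbb E\big[R_{t+1}+\gamma\max_{a'}q^{h-1}(S_{t+1},a')\mid S_t=s,A_t=a\big].$$

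In prediction we consider $N$ states and a target policy with transition matrix $P$ and expected rewards $r$. Its fixed-horizon values are $v^0=0$ and $v^h=r+\gamma Pv^{h-1}$. States are updated with positive frequencies, which form a diagonal matrix $D$ and need not be stationary for $P$.

Baird (1995) and Tsitsiklis and Van Roy (1996) showed that off-policy bootstrapping can diverge with linear features. Meyn (2024) and Liu, Xie, and Zhang (2025) proved that linear Q-learning stays bounded under particular behaviour policies. Mehta and Meyn (2026) showed that it may still fail to converge. For wide networks, Cai et al. (2019) and Agazzi and Lu (2022) proved convergence on-policy or under conditions relating the behaviour to the target. Gallici et al. (2025) obtained stability from normalization and regularization.

The convergence proofs for chains of value functions give each link its own parameters (De Asis et al. 2020; Schmitt, Shawe-Taylor, and van Hasselt 2022). Chains of heads on shared features are also used by Vincent et al. (2025), and Che, Ivanovic, and Pavone (2026) study detaching features in long-horizon value learning. We know of no earlier boundedness theorem or stability threshold for FHTD with a trained, shared trunk.

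## 3 Fixed-horizon TD with Shared Weights

### 3.1 Control

Let $\phi_t(s,a)$ be the output of the trunk at time $t$. Set $Q_t^0=0$ and $Q_t^h=u_t^h\cdot\phi_t$. Starting from fixed heads $u_0^h$, fixed-horizon Q-learning performs
$$
\begin{aligned}
\delta_t^h&=R_{t+1}+\gamma\max_aQ_t^{h-1}(S_{t+1},a)-Q_t^h(S_t,A_t),\\
u_{t+1}^h&=u_t^h+\alpha_t\delta_t^h\,\phi_t(S_t,A_t).
\end{aligned}\tag{1}
$$
The trunk may follow any rule, provided $\phi_t$ is determined before $A_t$ is drawn.

### 3.2 Expected Updates for Prediction

For prediction we write
$$V^h=X\theta_h,\qquad \theta_h=\Psi(w)u_h,\qquad \theta_0=0.$$
Here $X\in\mathbb R^{N\times d}$ is fixed and has rank $d$, and the matrix $\Psi(w)$ depends smoothly on the trunk weights $w\in\mathbb R^\ell$. Taking $X=I$ allows an arbitrary smooth trunk.

Put $\Sigma=X^\top DX$ and $A=\gamma X^\top DPX$. The expected semi-gradient updates give the ODE
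$$
E_h=X^\top Dr+A\theta_{h-1}-\Sigma\theta_h,\qquad
\dot u_h=\Psi^\top E_h,\qquad
\dot w=\varepsilon\sum_hT_h^\top E_h,\tag{2}
$$
where $T_h=\partial\theta_h/\partial w$. The number $\varepsilon$ is the step size of the trunk relative to that of the heads.

For prediction we assume throughout that $0<\gamma<1$, that $r\ne0$, and that $v^h=X\theta_h^*$ for every $h\ge1$. The last condition is automatic if $d=N$. It follows that $\theta_h^*\to\theta_\infty^*\ne0$. We call the weights a *solution* if $\theta_h=\theta_h^*$ for all $h\le H$.

Let $e$ stack the errors $e_h=\theta_h-\theta_h^*$, and let $J$ be the $H\times H$ lower shift matrix. Then $E=\mathcal Be$ and $\dot e=Le$, where
$$
\mathcal B=J\otimes A-I\otimes\Sigma,\qquad L=(I\otimes G+\varepsilon K)\mathcal B,\tag{3}
$$
$G=\Psi\Psi^\top$, and $K$ has blocks $K_{ij}=T_iT_j^\top$.

A solution is *stable* if $L$ is Hurwitz there, and *unstable* if $L$ has an eigenvalue with positive real part. If $\varepsilon=0$ and $G\succ0$, then $L$ is block triangular and Hurwitz. This is the usual stability argument for FHTD.

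### 3.3 The Critical Discount

Ordinary TD on a frozen trunk, with discount $z$, has update matrix $G(zX^\top DPX-\Sigma)$. We allow $z$ to be complex, as De Asis, Bennett, and Sutton (2018) did for a different purpose.

**Definition 1.** For $G\succ0$, the *critical discount* $\gamma_c(G)$ is the infimum of $|z|$ over all $z\in\mathbb C$ for which this matrix is not Hurwitz. The *gain* is $\rho(G)=\gamma/\gamma_c(G)$.

For $\operatorname{Re}\lambda\ge0$, set
$$R_\lambda=(\lambda I+G\Sigma)^{-1},\qquad M_\lambda=R_\lambda GA.$$
The TD matrix has eigenvalue $\lambda$ exactly when $M_\lambda$ has eigenvalue $\gamma/z$. Writing $\operatorname{spr}$ for the spectral radius, we get
$$\rho=\max_{\operatorname{Re}\lambda\ge0}\operatorname{spr}(M_\lambda).\tag{4}$$

The matrix $M_\lambda$ carries an error with time dependence $\exp(\lambda t)$ from one horizon to the next. Thus $\rho>1$ is a form of string instability (Swaroop and Hedrick 1996). On-policy, $\Sigma-zX^\top DPX$ has positive definite Hermitian part for $|z|<1$, so $\rho\le\gamma<1$.

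## 4 Convergence with Shared Weights

We first give the guarantee that survives sharing, and then the threshold for convergence. Complete proofs are in the appendices.

### 4.1 Bounded Error for Any Trunk

**Assumption 1.** Given the past, each action has probability at least $p>0$. For all $s$ and $a$,
$$|\phi_t(s,a)|\le1,\qquad|\phi_{t+1}(s,a)-\phi_t(s,a)|\le\Delta_t.$$
The sequences $\alpha_t$ and $\Delta_t$ are deterministic, with $0<\alpha_{t+1}\le\alpha_t\le\min(\tfrac12,2\alpha_{t+1})$ and $\sum_t\alpha_t\Delta_t^2\le1$.

The state space is arbitrary, no mixing is required, and the behaviour may be $\epsilon$-greedy for the current network. The features need not converge. For example, $\alpha_t=\frac12(t+1)^{-3/4}$ and $\Delta_t=\frac12(t+1)^{-1/4}$ are allowed.

Write $\mathrm{err}_t^h=\max_a|Q_t^h(S_t,a)-q^h(S_t,a)|$.

**Theorem 1.** Suppose Assumption 1 holds. Let $\bar u^1,\dots,\bar u^H$ be square-integrable random vectors, possibly chosen in hindsight, with misfits $\nu_t^j=\bar u^j\cdot\phi_t(S_t,A_t)-q^j(S_t,A_t)$. For all $T$ and $h\le H$,
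$$
\sum_{t<T}\alpha_t\,\mathbb E(\mathrm{err}_t^h)^2\le\Big(\frac{25}p\Big)^h\max_j\mathbb E\Big[|u_0^j|^2+|\bar u^j|^2+\sum_{t<T+H}\big(H^2\alpha_t^2+\alpha_t(\nu_t^j)^2\big)\Big].
$$

*Proof.* See Appendix A. Each head is a least-mean-squares filter, whose energy inequality holds for every sequence of bounded inputs (Hassibi, Sayed, and Kailath 1996; Cesa-Bianchi, Long, and Warmuth 1996). We chain these inequalities along the horizons. ∎

**Corollary 1.** Suppose Assumption 1 holds.

1. If $\sum_t\alpha_t=\infty$, the $\alpha$-weighted average of $\mathbb E(\mathrm{err}_t^h)^2$ has limit superior at most $2H^2(25/p)^h$.
2. Suppose every $q^j$ is a linear combination of coordinates of $\phi_t$ that are fixed in advance and never change. If $\alpha_t=\frac12(t+1)^{-b}$ with $\frac12<b\le1$, then almost surely $\frac1T\sum_{t<T}(\mathrm{err}_t^h)^2=o(T^{b-1})$.

*Proof.* For the first claim take $\bar u^j=0$. For the second choose $\bar u^j$ with zero misfit. Then $\sum_t\alpha_t(\mathrm{err}_t^h)^2<\infty$ almost surely, and Kronecker's lemma applies. ∎

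When all rewards are zero, the second claim needs no frozen coordinates. Zero-reward counterexamples therefore cannot expose the failure that we describe next.

### 4.2 General Trunks

Fix $G\succ0$ and a bilinear map $\kappa:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times d}$, which will describe the blocks of $K$. We need to exclude the case in which the trunk exactly misses an amplified direction.

For $1\le\beta<\rho$, let $\Omega_\beta$ be the set of $\lambda$ with $\operatorname{Re}\lambda>0$ at which $M_\lambda$ has an eigenvalue of modulus above $\beta$ and none of modulus $\beta$. This set is open and nonempty (Appendix B.1). For $\lambda\in\Omega_\beta$, write the spectral projector for the eigenvalues of modulus above $\beta$ as $Y\tilde Y$, with $\tilde YY=I_n$. Put $\Lambda=\tilde YM_\lambda Y$.

**Definition 2.** The pair $(G,\kappa)$ *has feedback* if, for each $\beta\in[1,\rho)$, the following matrix is invertible at some $\lambda\in\Omega_\beta$:
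$$\mathcal D=\sum_{i\ge1}\Lambda^{-i}\,\tilde YR_\lambda\,\kappa(\theta_i^*,\theta_\infty^*)\,G^{-1}Y.\tag{5}$$

Call $(G',K)$ *$\eta$-close* if $G'$ is symmetric, $\|G'-G\|\le\eta$, and $\|K_{ij}-\kappa(\theta_i^*,\theta_j^*)\|\le\eta$ for all $i,j$.

**Proposition 1.** Let $\rho=\rho(G)$ and $L=(I\otimes G'+\varepsilon K)\mathcal B$.

(a) If $\sigma\ge1$ and $\sigma>\rho$, there is $\eta>0$ such that $L$ is Hurwitz for all $H$, all $\eta$-close pairs and all $0\le\varepsilon\le\eta\sigma^{-H}/H$.

(b) If $1<\tau<\rho$ and $(G,\kappa)$ has feedback, there are $\eta>0$ and $H_0$ such that $L$ has an eigenvalue with positive real part for all $H\ge H_0$, all $\eta$-close pairs and all $\tau^{-H}\le\varepsilon\le\eta/H$.

*Proof.* See Appendix B.2. The mechanism is the sensitivity of triangular Toeplitz matrices to perturbations in the far corner (Trefethen and Embree 2005). We locate an eigenvalue by a normal-families argument in the style of Sokal (2004). ∎

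**Theorem 2.** Fix a smooth trunk and weights $w$ with $G=\Psi\Psi^\top\succ0$. Let $u_h^*=\Psi^\top G^{-1}\theta_h^*$ be the minimum-norm heads, and define
$$\mathcal T(\theta)=\partial_w[\Psi(w)u]\big|_{u=\Psi^\top G^{-1}\theta},\qquad\kappa(\theta,\theta')=\mathcal T(\theta)\mathcal T(\theta')^\top.$$
Call a solution *nearby* if its trunk is within $\eta$ of $w$ and each head is within $\eta$ of $u_h^*$. In (a) and (b), $\eta>0$ is a sufficiently small constant independent of $H$ and $\varepsilon$.

(a) Fix $\sigma\ge1$ with $\sigma>\rho(G)$. If $\varepsilon\le\eta\sigma^{-H}/H$, every nearby solution is stable.

(b) Fix $1<\tau<\rho(G)$, and suppose $(G,\kappa)$ has feedback. If $H$ is large and $\tau^{-H}\le\varepsilon\le\eta/H$, every nearby solution is unstable. The initial weights from which (2) converges to one of them form a null set.

(c) If $\ell\ge d$, then for the given problem and matrix $\Psi(w)$, the feedback condition holds for Lebesgue-almost every value of the Jacobian $\partial_w\Psi(w)$.

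*Proof.* See Appendix B.2. ∎

When $\gamma>\gamma_c$, the threshold is therefore $\varepsilon=(\gamma_c/\gamma)^{(1+o(1))H}$. For large $H$, training the trunk $H^{100}$ times more slowly than the heads is not enough.

### 4.3 Two-layer Linear Networks

Theorem 2 leaves open whether training finds some other, stable solution. We can settle this for the network
$$V^h(s)=m^{-1/2}\,u_h^\top Wx_s,\qquad W\in\mathbb R^{m\times d},$$
where $x_s$ is row $s$ of $X$ and both layers use the same step size. With $w=W/\sqrt m$, this is (2) with $\Psi=w^\top$ and $\varepsilon=1/m$.

Write $U=[u_1,\dots,u_H]$, and consider the initializations
$$\mathcal I_\eta=\{(W,U):\ \|W^\top W/m-I\|<\eta,\ \|U\|<\eta\}.$$
For $m\ge H$, a standard Gaussian $W$ and independent $N(0,\eta^2/(9m))$ head weights lie in $\mathcal I_\eta$ with probability tending to one as $m\to\infty$.

**Theorem 3.** Let $\rho=\rho(I)$. In (a) and (b), $\eta>0$ is a sufficiently small constant independent of $H$ and $m$.

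(a) Fix $1<\tau<\rho$, and suppose $A$ is diagonalizable with simple nonzero eigenvalues. Let $H$ be large and $H/\eta\le m\le\tau^H$. From almost every point of $\mathcal I_\eta$, the weights do not converge and $\int_0^\infty|e|\,dt=\infty$. Moreover, each orthogonal initialization, meaning $W^\top W=mI$ and $U=0$, has a neighbourhood from almost every point of which the values do not converge either.

(b) Fix $\sigma\ge1$ with $\sigma>\rho$. If $m\ge H\sigma^{2H}/\eta$, the weights converge exponentially to a solution from every point of $\mathcal I_\eta$. In particular, width $O(H)$ suffices if $\gamma<\gamma_c$.

(c) If $d$ linearly independent rows of $W$ are frozen, then $V^h\to v^h$ for all $h\le H$, at every width and from every initialization of the other weights.

*Proof.* See Appendix C. For (a), a conservation law confines every reachable solution to the region covered by Proposition 1. ∎

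The failure in (a) is not a blow-up. Appendix C also shows that the time average of $|V^h|^2$ stays bounded.

## 5 Worked Examples

### 5.1 Baird's Counterexample with a Reward

We use the version of Sutton and Barto (2018). In terms of unit vectors $\mathbf e_i\in\mathbb R^8$, its inputs are $x_i=2\mathbf e_i+\mathbf e_8$ for $i\le6$ and $x_7=\mathbf e_7+2\mathbf e_8$. The target policy always moves to state 7, and $D=I/7$.

Restricting to the span of the inputs gives $d=N=7$, so the values of every reward are representable. The matrix $A$ has rank one and positive trace, so it meets the condition of Theorem 3(a).

On vectors $(a,\dots,a,b)$, the matrix $XX^\top$ acts by $(a,b)\mapsto(10a+2b,\,12a+5b)$. With $s=7\lambda$, the only nonzero eigenvalue of $M_\lambda$ is
$$\mu=\gamma\big[(sI+XX^\top)^{-1}XX^\top\mathbf 1\big]_7=\gamma\,\frac{17s+26}{(s+2)(s+13)}.$$
Maximizing its modulus along the imaginary axis gives
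$$\rho=\gamma\max_{y\ge0}\sqrt{\frac{289y+676}{(y+4)(y+169)}}\approx1.197\,\gamma,\qquad\gamma_c\approx0.835.$$
At $\gamma=0.99$, Theorem 3(a) thus applies up to width $1.18^H$, for every nonzero reward and all large $H$.

Ordinary linear TD loses stability only when $\mu=1$ has a root with $\operatorname{Re}s\ge0$. That equation is $s^2+(15-17\gamma)s+26(1-\gamma)=0$, so $A-\Sigma$ is Hurwitz for $\gamma<15/17$. Apply the proof of Theorem 3(b) with one head, $\sigma=1$, and $A-\Sigma$ in place of $\mathcal B$. It shows that ordinary TD then converges with the two-layer network once the width exceeds a constant.

Consequently, **for $0.84\le\gamma\le0.88$, ordinary TD converges at the same widths at which shared-weight FHTD fails.**

### 5.2 A ReLU Network

Take four states with scalar inputs $x\in\{-2,-1,1,2\}$, uniform $D$, and reward $x/2$. The target policy jumps to $\pm2$ with equal probability, so $v^h=r$ for all $h\ge1$. This is a symmetric form of the example of Tsitsiklis and Van Roy (1996). We train both layers of
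$$V^h(x)=m^{-1/2}\sum_{j\le m}U_{jh}\max(W_jx,0)$$
with the same step size.

**Corollary 2.** Let $1<\tau<6\gamma/5$, and draw $W$ from a standard Gaussian. There is $\eta>0$ such that, for $H/\eta\le m\le\tau^H$, the following holds with probability tending to one as $H\to\infty$. From almost every initialization in a neighbourhood of $(W,0)$, the values do not converge under the expected updates.

*Proof.* See Appendix C. ∎

## 6 Discussion and Future Work

Acyclic targets give a bound on the error that holds for a broad class of trunks. They do not give convergence once the horizons share trained weights. For a slowly trained generic trunk, stability at the minimum-norm solution is governed by TD on the whole disc of complex discounts, unless the coupling is exponentially weak. Baird's example shows that this requirement can be stricter than the one for TD itself.

Several limits should be kept in mind. The constant in Theorem 1 is exponential in $H$. The negative results concern the expected updates and are asymptotic in $H$. They are local for general trunks, and global only for the networks of Theorem 3 and Corollary 2. They do not cover widths below a multiple of $H$, large initial heads, or adaptive optimizers.

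For $\rho>1$, we also leave open the global behaviour at widths between $\rho^H$ and $\rho^{2H}$. There the solutions are stable, but our proof does not control the initial transient.

## Appendix A: Full Proof of the Error Bound

Write $\|x\|_n^2=\sum_{t<n}\alpha_t\mathbb E x_t^2$. Fix $h$, omit it from superscripts where possible, and abbreviate $\phi_t(S_t,A_t)$ to $\phi_t$. Split $\delta_t=\xi_t+\zeta_t-e_t$, where
$$
\begin{aligned}
e_t&=Q_t^h(S_t,A_t)-q^h(S_t,A_t),\\
\xi_t&=R_{t+1}+\gamma\max_aq^{h-1}(S_{t+1},a)-q^h(S_t,A_t),\\
\zeta_t&=\gamma\max_aQ_t^{h-1}(S_{t+1},a)-\gamma\max_aq^{h-1}(S_{t+1},a).
\end{aligned}
$$
Given the past and $A_t$, the variable $\xi_t$ has mean zero and variance at most $H^2$. Exploration gives
$$\mathbb E(\mathrm{err}_t^h)^2\le p^{-1}\,\mathbb E e_t^2.\tag{6}$$

**One head.** We have $(u_t-\bar u)\cdot\phi_t=e_t-\nu_t$ and
$$2(\zeta_t-e_t)(e_t-\nu_t)=(\zeta_t-\nu_t)^2-(\zeta_t-e_t)^2-(e_t-\nu_t)^2.$$
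Since $\alpha_t\le\frac12$, we also have $\alpha_t^2\delta_t^2\le2\alpha_t^2\xi_t^2+\alpha_t(\zeta_t-e_t)^2$. Expanding (1) gives
$$
|u_{t+1}-\bar u|^2-|u_t-\bar u|^2\le\alpha_t\big[(\zeta_t-\nu_t)^2-(e_t-\nu_t)^2\big]+2\alpha_t^2\xi_t^2+2\alpha_t\xi_t(u_t-\bar u)\cdot\phi_t.
$$

Sum over $t<n\le T+H$ and take expectations. The terms $\xi_t\,u_t\cdot\phi_t$ have mean zero. The martingale $Z=\sum_{t<n}\alpha_t\xi_t\phi_t$ satisfies $\mathbb E|Z|^2\le H^2\sum_{t<n}\alpha_t^2$, and $-2\bar u\cdot Z\le|\bar u|^2+|Z|^2$. Hence
$$\mathbb E|u_n-\bar u|^2+\|e-\nu\|_n^2\le b_h^2+\|\zeta-\nu\|_n^2,$$
where $b_h^2=\mathbb E|u_0-\bar u|^2+\mathbb E|\bar u|^2+3H^2\sum_{t<T+H}\alpha_t^2$.

Set
$$\Gamma=\max_j\big(b_j+\|\nu^j\|_{T+H}\big),\qquad n_h=T+H-h,\qquad y_h=\|\zeta^h\|_{n_h}+2\Gamma.$$
The triangle inequality yields
$$\|e^h\|_{n_h}\le y_h,\qquad\mathbb E|u_n^h|^2\le y_h^2\quad(n\le n_h).\tag{7}$$

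**The chain.** We have $\zeta^1=0$, and
$$|\zeta_t^{h+1}|\le\mathrm{err}_{t+1}^h+\alpha_t|\delta_t^h|+\Delta_t|u_t^h|.$$
We bound the three terms in the norm $\|\cdot\|_{n_h-1}$.

- The first is at most $\sqrt{2/p}\,y_h$, by (6), (7) and $\alpha_t\le2\alpha_{t+1}$.
- The second is at most $\Gamma+\frac12(\|\zeta^h\|_{n_h}+\|e^h\|_{n_h})\le y_h$.
- The third is at most $y_h$, by (7) and $\sum_t\alpha_t\Delta_t^2\le1$.

Since $2\Gamma\le y_h$, we get $y_{h+1}\le(\sqrt{2/p}+3)y_h\le5p^{-1/2}y_h$. As $y_1=2\Gamma$, (6) and (7) give
$$\|\mathrm{err}^h\|_T^2\le\tfrac4{25}(25/p)^h\,\Gamma^2.$$
Finally, $\Gamma^2$ is at most six times the maximum in Theorem 1. ∎

## Appendix B: Full Proof of the Stability Threshold

### B.1 Preliminaries

Constants $C$ and $c$ are positive. Except in Lemma 1, they do not depend on $H$, $\varepsilon$ or $m$.

The matrix $G\Sigma$ is similar to a positive definite matrix, so $\|R_\lambda\|\le C/(1+|\lambda|)$ on the closed right half-plane. Together with $0$, the matrices $M_\lambda$ form a compact set with spectral radii at most $\rho$. Cauchy's formula therefore gives, for any $\sigma'>\rho$,
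$$\|M_\lambda^k\|\le C\sigma'^{\,k}\qquad(\operatorname{Re}\lambda\ge0,\ k\ge0).\tag{8}$$
Both bounds hold uniformly when $G$ is replaced by a sufficiently close $G'$.

A number $\mu\ne0$ is an eigenvalue of $M_\lambda$ only if $\lambda$ is an eigenvalue of $G(A/\mu-\Sigma)$. For each $\mu$, this allows at most $d$ values of $\lambda$. So the set of $\lambda$ at which some eigenvalue has modulus $\beta$ is closed and semialgebraic of dimension at most one. It is nowhere dense, and (4) shows that $\Omega_\beta$ is open and nonempty.

We also use the generating function $\hat\theta(z)=\sum_{i\ge1}z^i\theta_i^*$. It is rational, and
$$X\hat\theta(z)=\frac z{1-z}(I-z\gamma P)^{-1}r\ne0\qquad(0<|z|<1).\tag{9}$$

The next lemma is a form of the cone argument from stable manifold theory (Shub 1987).

**Lemma 1.** Fix the system (2) and a real matrix $L_*$ with an eigenvalue of positive real part. There is $\delta>0$ such that only a null set of initial weights gives a bounded trajectory with
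$$e\to0,\qquad\liminf\lambda_{\min}(G)>0,\qquad\limsup\|L-L_*\|<\delta.$$
In particular, only a null set of initial weights converges to unstable solutions with $G\succ0$.

*Proof.* Write (2) as $\dot z=\mathcal N(z)e(z)$, where $z$ collects the weights and $\mathcal N$ is smooth. Split the error space into the unstable subspace of $L_*$ and its invariant complement. Choose inner products on them and $c>0$ such that $\langle a,L_*a\rangle\ge c|a|^2$ on the first and $\langle b,L_*b\rangle\le\frac c8|b|^2$ on the second. Choose $\delta$ so that each component of $(L-L_*)(a,b)$ is at most $\frac c{16}(|a|+|b|)$ when $\|L-L_*\|\le\delta$.

Let $\mathcal Z_n$ be the closed set of points whose forward orbits satisfy
$$|z|\le n,\qquad G\succeq I/n,\qquad\|L-L_*\|\le\delta,\qquad|e|\le\delta_n,$$
with $\delta_n>0$ chosen below. For two such orbits, let $(a,b)=e-e'$ and $y=z-z'$. For a constant $C_n$ independent of $\delta_n$, and almost every $t$,
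$$
\begin{aligned}
\tfrac d{dt}|a|&\ge c|a|-\tfrac c{16}(|a|+|b|)-C_n\delta_n|y|,\\
\tfrac d{dt}|b|&\le\tfrac c8|b|+\tfrac c{16}(|a|+|b|)+C_n\delta_n|y|,\\
\tfrac d{dt}|y|&\le C_n(|a|+|b|)+C_n\delta_n|y|.
\end{aligned}
$$
Since $G\succeq I/n$, each point of $\mathcal Z_n$ has a direction $v$ in the heads along which the derivative of $e$ is a unit unstable vector. Enlarging $C_n$, we may assume $|v|\le C_n$.

Take $c_1>0$ with $c_1C_n\le\min(\frac c8,\frac12)$, and then $\delta_n$ with $(2+c_1)C_n\delta_n\le cc_1/2$. The function $\psi=|a|-|b|-c_1|y|$ satisfies $\dot\psi\ge\frac c2\psi$. It is bounded, so $\psi(0)\le0$.

Near a given point of $\mathcal Z_n$, two points differing by $sv\ne0$ have $\psi\ge|s|(\frac12-o(1))>0$. So locally each line parallel to $v$ meets $\mathcal Z_n$ at most once. By Fubini's theorem, $\mathcal Z_n$ is null.

Each trajectory in the statement lies in some $\mathcal Z_n$ at some integer time. Flow maps are local diffeomorphisms, so the first claim follows. For the second, cover the unstable matrices by countably many of the open balls of radius $\delta(L_*)$ about $L_*$. ∎

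### B.2 Results

**Proof of Proposition 1.** In this proof, $R_\lambda$ and $M_\lambda$ are formed with $G'$, and block matrices carry the maximum block-row-sum norm. Thus $\|K\|\le CH$.

Let $L_0=(I\otimes G')\mathcal B$ and $F=\mathcal B(\lambda-L_0)^{-1}$. Since $\lambda-L_0=(I\otimes R_\lambda^{-1})(I-J\otimes M_\lambda)$, the blocks of $F$ are
$$F_{ji}=G'^{-1}\big(\lambda M_\lambda^{j-i}R_\lambda\mathbf 1_{j\ge i}-I\,\mathbf 1_{j=i}\big).\tag{10}$$
The eigenvalues of $L$ in the closed right half-plane are the zeros there of
$$\chi(\lambda)=\frac{\det(\lambda-L)}{\det(\lambda+G'\Sigma)^H}=\det(I-\varepsilon KF).$$

(a) Apply (8) with $\rho<\sigma'<\sigma$. Then (10) gives $\|F\|\le C\sigma^H$, so $\|\varepsilon KF\|\le C\eta<1$ and $\chi$ has no zero.

(b) Suppose the claim fails. Then there is a sequence of instances with $H\to\infty$ and $\eta\to0$ in which $\chi$ has no zero in the open right half-plane. In particular $\varepsilon H\to0$. Passing to a subsequence, assume $\varepsilon^{-1/H}\to\beta\in[1,\tau]$.

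*Step 1: $H^{-1}\log|\chi|\to0$ throughout the open half-plane.* These functions are harmonic there. They are uniformly bounded above, by the first formula for $\chi$ and $\|L\|\le C$. For large $|\lambda|$ we have $\|M_\lambda\|\le\frac12$, so $\|\varepsilon KF\|\le C\varepsilon H\to0$. The matrix has dimension $Hd$, so $H^{-1}\log|\chi|\to0$ at such points. By Harnack's inequality the family is normal. Every limit is harmonic and vanishes on an open set, so it vanishes everywhere.

*Step 2: the limit is positive at one point.* Take $\lambda\in\Omega_\beta$ from Definition 2. Along the sequence, choose $Y,\tilde Y,\Lambda$ for $G'$ converging to those for $G$. There are $\beta_-<\beta<\beta_+$ with
$$\|M_\lambda^k(I-Y\tilde Y)\|\le C\beta_-^k,\qquad\|\Lambda^{-k}\|\le C\beta_+^{-k}.$$

Define a block column $O$ and a block row $Z$ by
$$O_j=G'^{-1}Y\Lambda^{j-H},\qquad Z_i=\Lambda^{-i}\tilde YR_\lambda.$$
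For each of them, the sum of the block norms is bounded. Write $F=\lambda O\Lambda^HZ+F_0$. By (10), the $(j,i)$ block of $F_0$ has norm at most $C\beta_-^{j-i}$ for $j\ge i$, and at most $C\beta_+^{j-i}$ for $j<i$. Therefore
$$\|\varepsilon KF_0\|\le C\varepsilon H\sum_{k<H}\beta_-^k\to0.$$
If $\beta=1$, this uses $\beta_-<1$ and $\varepsilon H\to0$. If $\beta>1$, it uses $\varepsilon^{1/H}\to1/\beta$.

Sylvester's determinant identity now gives
$$
\chi=\det(I-\varepsilon KF_0)\,\det(\varepsilon\lambda\Lambda^H)\,\det\big((\varepsilon\lambda)^{-1}\Lambda^{-H}-Z(I-\varepsilon KF_0)^{-1}KO\big).
$$
The first factor has modulus $\exp(o(H))$. In the third, $\varepsilon^{-1}\Lambda^{-H}\to0$ because $\beta_+>\beta$. The blocks of $KO$ are bounded, so dominated convergence gives
$$Z(I-\varepsilon KF_0)^{-1}KO=ZKO+o(1)\longrightarrow\mathcal D\,(I-\Lambda^{-1})^{-1}.$$
This limit is invertible. Hence
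$$H^{-1}\log|\chi(\lambda)|\to\log|\det\Lambda|-n\log\beta>0,$$
which contradicts Step 1. ∎

**Proof of Theorem 2.** The heads $u_h^*$ are bounded uniformly in $h$, and $\Psi$ is smooth. Every nearby solution therefore gives a $C\eta$-close pair. Parts (a) and (b) follow from Proposition 1 and Lemma 1.

For (c), fix $\lambda$ and a projector $Y\tilde Y$ as in Definition 2. Then $\det\mathcal D$ is a polynomial in $\mathcal T$, and we show that it is not the zero polynomial. Take $\mathcal T(\theta)=(g\cdot\theta)[S\ \ 0]$ with $g\in\mathbb R^d$ and $S\in\mathbb R^{d\times n}$, which is possible because $\ell\ge d\ge n$. Then
$$
\det\mathcal D=(g\cdot\theta_\infty^*)^n\prod_{\mu}\big(g\cdot\hat\theta(1/\mu)\big)\,\det(\tilde YR_\lambda S)\,\det(S^\top G^{-1}Y),
$$
where $\mu$ runs over the eigenvalues of $\Lambda$ with multiplicity. Each factor is nonzero for generic $(g,S)$, by (9) and because $\tilde YR_\lambda$ and $G^{-1}Y$ have rank $n$.

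Every $\Omega_\beta$ contains a point with rational coordinates, and each point has finitely many such projectors. So feedback fails only on a countable union of null sets of maps $\mathcal T$. The linear map $\partial_w\Psi\mapsto\mathcal T$ is onto, because $\Psi^\top G^{-1}$ is injective. The exceptional Jacobians therefore form a null set. ∎

## Appendix C: Full Proofs for Two-layer Networks

### C.1 Preliminaries

Regard $\Theta=w^\top U$ and $E$ as $d\times H$ matrices. The system is
$$\dot U=wE,\qquad\dot w=\varepsilon UE^\top,$$
with $G=w^\top w$ and $K_{ij}=(u_i\cdot u_j)I$. Differentiation shows that
$$B=ww^\top-\varepsilon UU^\top\tag{11}$$
is conserved, as it is in supervised learning (Arora, Cohen, and Hazan 2018). Multiplying (11) by $w^\top$ and $w$ gives
$$G^2=w^\top Bw+\varepsilon\Theta\Theta^\top.\tag{12}$$
By (11) and (12), bounds on $B$ and $\Theta$ imply bounds on all the weights.

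With $\|x\|_D^2=x^\top Dx$, we have
$$\tfrac d{dt}|u_h|^2=2\langle V^h,\,r+\gamma PV^{h-1}-V^h\rangle_D\le\|r+\gamma PV^{h-1}\|_D^2-\|V^h\|_D^2.$$
By induction on $h$, both $|u_h(t)|^2$ and $\int_0^t\|V^h\|_D^2$ are $O(1+t)$. With (11), this shows that trajectories exist for all time.

**Lemma 2.** If $A$ is diagonalizable with simple nonzero eigenvalues, then the pair $G=I$, $\kappa(\theta,\theta')=(\theta\cdot\theta')I$ has feedback.

*Proof.* Here $\mathcal D=f(\Lambda^{-1})\,\tilde YR_\lambda Y$, with $f=\theta_\infty^*\cdot\hat\theta$. The rational function $f$ is nonzero, since $(1-z)f(z)\to|\theta_\infty^*|^2$ as $z\uparrow1$. By Appendix B.1, $f(\Lambda^{-1})$ is singular for only finitely many $\lambda$.

The matrix $M_\lambda$ has the same rank as $A$, and $\lambda M_\lambda\to A$ as $\lambda\to\infty$. So $M_\lambda$ has exactly $\operatorname{rank}A$ nonzero eigenvalues, all simple, for large $|\lambda|$. Its entries are rational, so the same holds outside a finite subset of $\mathbb C$.

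Outside that subset, take the product of $\det(\tilde YR_\lambda Y)$ over the projectors of all nonempty sets of these eigenvalues. The product does not depend on the bases or on the labelling of the eigenvalues, so it is a holomorphic function on a connected set. As $\lambda\to\infty$, the projectors converge and $\lambda R_\lambda\to I$. The product is therefore nonzero for large $|\lambda|$, and its zeros are isolated. Every $\Omega_\beta$ thus contains a point where $\mathcal D$ is invertible. ∎

### C.2 Results

**Proof of Theorem 3(a).** Start from $(w_0,U_0)$ in $\mathcal I_\eta$. Since $ww^\top\succeq B\succeq w_0w_0^\top-\varepsilon\eta^2I$, we have $G\succeq(1-2\eta)I$ at all times. Any limit of the weights is an equilibrium with $wE=0$. It therefore has $E=0$ and is a solution.

At any solution with this value of $B$, write $U=wG^{-1}\Theta^*+U_\perp$ with $w^\top U_\perp=0$. Compressing (11) to the orthogonal complement of the range of $w$ gives $-\varepsilon U_\perp U_\perp^\top\succeq-\varepsilon\eta^2I$. Hence $\|U_\perp\|\le\eta$ and $\|U\|^2\le CH$. Since $\varepsilon H\le\eta$, (11) gives $\|G-I\|\le C\eta$. Also
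$$|u_i\cdot u_j-\theta_i^{*\top}G^{-1}\theta_j^*|\le\eta^2.$$
Every such solution thus gives a pair that is $C\eta$-close to the pair of Lemma 2. By Proposition 1(b), it is unstable. By Lemma 1, the weights converge only from a null set.

The system is linear in $(w,U)$, with coefficients bounded by a multiple of $|e|$. By Gronwall's inequality, $\int_0^\infty|e|\,dt<\infty$ would force the weights to converge.

For the last assertion, let $w_0^\top w_0=I$ and $B_0=w_0w_0^\top$. At a solution with $B=B_0$, comparing ranks in (11) shows that the columns of $U$ lie in the range of $w$, which equals that of $w_0$. So $U_\perp=0$, and (12) becomes $G^2=G+\varepsilon\Theta^*\Theta^{*\top}$. This equation has only one solution $G\succeq I$. All these solutions therefore share one unstable matrix $L_*$.

By (11), (12) and compactness, every solution with $B$ close enough to $B_0$ has $\|L-L_*\|<\delta/2$, with $\delta$ from Lemma 1.

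Now start near $(w_0,0)$, and suppose $\Theta$ converges. Then the weights are bounded and $E\to E_\infty$. Since $\dot e=(I\otimes G+\varepsilon K)E$ and $K\succeq0$,
$$\langle E_\infty,\dot e\rangle\ge(1-2\eta)|E_\infty|^2-o(1).$$
Convergence forces $E_\infty=0$, and hence $e\to0$. All limit points are then solutions with the same $B$, so the initial point lies in the null set of Lemma 1. ∎

**Proof of Theorem 3(b).** We use a lazy-training argument (Chizat, Oyallon, and Bach 2019) in the weighted norm $|x|_\sigma^2=\sum_h\sigma^{-2h}|x_h|^2$. In this norm $\|J\|\le1/\sigma$ and $\|\mathcal B\|\le C$. Applying (8) with $\rho<\sigma'<\sigma$ gives
$$\|(i\omega-\mathcal B)^{-1}\|\le C/(1+|\omega|)\qquad(\omega\in\mathbb R).$$
Let $\mathcal E(x)=\int_0^\infty|\exp(t\mathcal B)x|_\sigma^2\,dt$. Plancherel's theorem gives $\mathcal E(x)\le C|x|_\sigma^2$, and $\|\mathcal B\|\le C$ gives $\mathcal E(x)\ge c|x|_\sigma^2$.

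We have $\dot e=\mathcal Be+f$, with $f=(G-I)E+\varepsilon EU^\top U$. By Cauchy–Schwarz, $\|EU^\top\|\le\sigma^{2H}|E|_\sigma|U|_\sigma$. Thus
$$|f|_\sigma\le C\,s(t)\,|e|_\sigma,\qquad s(t)=\|G-I\|+\varepsilon\sigma^{2H}|U|_\sigma^2.$$
So there is $c_0>0$ such that $\dot{\mathcal E}\le-\frac12|e|_\sigma^2$ as long as $s(t)\le c_0$.

Initially $s\le C\eta$, and both $|e|_\sigma$ and $|U|_\sigma$ are at most $C\sqrt H$. Until the first time that $s=c_0$ or $\|w-w_0\|=1$, we obtain in turn
$$|e|_\sigma\le C\sqrt H\exp(-ct),\qquad|U|_\sigma\le C\sqrt H,\qquad\|w-w_0\|\le C\varepsilon H\sigma^{2H}\le C\eta.$$
These give $s\le C\eta$. For small $\eta$ that time is never reached, so the weights converge exponentially. ∎

**Proof of Theorem 3(c).** Choose $\bar u_h$ supported on the frozen units, with $w^\top\bar u_h=\theta_h^*$. This identity holds at all times, so
$$\tfrac d{dt}|u_h-\bar u_h|^2=2e_h\cdot E_h\le\|\gamma PXe_{h-1}\|_D^2-\|Xe_h\|_D^2.$$
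By induction, each head is bounded and each $e_h$ is square integrable. The law (11) still holds on the trainable rows, so $w$ is bounded too. Then $\dot e$ is bounded, and a square-integrable function with bounded derivative tends to zero. ∎

**Proof of Corollary 2.** Each quantity $W_j^2-\sum_hU_{jh}^2$ is conserved. Almost surely all of them are positive near $(W,0)$, so no $W_j$ changes sign. The network then has the form (2), with $\varepsilon=1/m$ and with rows of $X$ equal to $(\max(x,0),\max(-x,0))$. The positive units form a linear network on the first coordinate, and the negative units form one on the second. Each group has its own law (11).

Direct computation gives
$$\Sigma=\tfrac54I,\qquad A=\tfrac{3\gamma}4\mathbf 1\mathbf 1^\top,\qquad\theta_h^*=(\tfrac12,-\tfrac12).$$
The matrix $G=\operatorname{diag}(g_+,g_-)$ is diagonal, and its initial value tends to $\frac12I$ in probability.

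Consider a solution with the conserved quantities of $(W,0)$. The rank argument from part (a), applied to each group, gives
$$g_\pm=g_\pm(0)+\frac{\varepsilon H}{4g_\pm},\qquad K_{ij}=\operatorname{diag}\Big(\frac1{4g_+},\frac1{4g_-}\Big).$$
These equations determine $G$ and $K$ uniquely. With probability tending to one, the resulting pair is $C\eta$-close to $G=\frac12I$ and $\kappa(\theta,\theta')=2\operatorname{diag}(\theta_1\theta_1',\theta_2\theta_2')$.

For that reference pair, $M_\lambda$ has the single nonzero eigenvalue $\mu=\frac{3\gamma/4}{\lambda+5/8}$, so $\rho=6\gamma/5$. Moreover,
$$\mathcal D=\frac1{(\mu-1)(\lambda+5/8)}\ne0.$$
By Proposition 1(b), all these solutions share one unstable matrix $L_*$. The last two paragraphs of the proof of Theorem 3(a) now apply, using (11) and (12) for each group and $G\succeq\frac14I$. ∎
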